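# Adaptive Inference for Low-rank Completion with Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs confidence intervals for entries and group averages of a partially observed, approximately low-rank matrix when each unit has its own unknown noise distribution. The feasible central limit theorem of Choi, Kwon and Liao assumes sub-Gaussian noise and has the least squares variance. We prove a feasible central limit theorem under a second moment condition, for an estimator that learns the noise distributions from the data. Its asymptotic variance is never larger than that of least squares and can be smaller by an arbitrary factor. We also derive the semiparametric efficiency bound of this model and show that the estimator attains it. The sample is not split, and the signal and sampling rate may be within logarithmic factors of the levels needed for recovery. The results carry over to average treatment effects.

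## 1 Introduction

Matrix completion recovers a table from a noisy subset of its cells. In panel data it is used to impute counterfactual outcomes, and there one needs a confidence interval as well as a point estimate. We study the model

$$Y=M+\mathcal E,\qquad M=\beta F'+M^R, \tag{1.1}$$

where $Y$ is $N\times T$, $\beta F'$ has rank $K$, and $M^R$ is an approximation error. The entry $y_{it}$ is observed when $\omega_{it}=1$. The target is the average of $M$ over a group $\mathcal G=\mathcal I\times\mathcal T$, which may be a single cell:

$$\theta=|\mathcal G|^{-1}\sum_{(i,t)\in\mathcal G}M_{it}.$$

Choi, Kwon and Liao (2023), henceforth CKL, prove that nuclear norm penalization followed by two least squares steps gives a feasible central limit theorem (CLT) for $\theta$ without sample splitting. This is their Theorem 3.1. It allows unit-specific observation probabilities $p_i$ and noise variances $\sigma_i^2$, and it assumes sub-Gaussian noise. Their efficiency result concerns i.i.d. Gaussian noise. Outcomes such as spending or sales are often skewed and heavy-tailed, with shapes that differ across units, and neither result says how well one can then do.

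We answer this question with the following procedure.

1. Compute a spectral estimator from winsorized data.
2. Estimate the score function of each unit's noise from that unit's residuals.
3. Transform the residuals by the estimated scores, keeping each unit's average residual unchanged.
4. Update the initial estimator by one weighted regression across units and one across periods.

The resulting theorem improves on Theorem 3.1 of CKL in three ways.

First, the intervals are shorter. The Fisher information $I_i$ of the noise replaces $\sigma_i^{-2}$ in every direction except that of the unit's time average. We prove that the resulting variance is optimal.

Second, sub-Gaussianity is replaced by uniform integrability of $\varepsilon_{it}^2$. Symmetry is not assumed.

Third, the rate conditions are weaker in the signal and the sampling rate. Take one entry, $N\asymp T\asymp n$ and $p_i\asymp p$, and let $\psi$ be the $K$th singular value of $\beta F'$. CKL need $p\gg n^{-1/3}$ and $\psi\gg n^{3/4}$. We need only $p\gg1/n$ and $\psi\gg\sqrt{n/p}$, up to logarithms. Repeated singular values are allowed.

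The gain from learning the scores requires that a unit's noise have a bounded density that does not change over time. A linear version of the estimator drops this requirement and keeps the second and third improvements.

### 1.1 Relation to the literature

Chen, Fan, Ma and Yan (2019), Xia and Yuan (2021), Farias, Li and Peng (2022), and Ma, Du, Xia and Yuan (2026) obtain normal limits in matrix completion with Gaussian, sub-Gaussian or sub-exponential noise. Near-optimal signal and sampling conditions are known from this line of work. Chernozhukov, Hansen, Liao and Zhu (2023) use fourth moments and sample splitting. All these estimators are asymptotically linear in the noise. Li, Simchi-Levi and Sun (2026) obtain efficiency gains from inverse-variance weighting, and Huang and Gu (2026) treat a specified exponential family. Fan, Wang and Zhu (2021) and Wang and Fan (2022) give estimation rates under heavy tails. We take the winsorization step from the former.

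The closest work on unknown noise distributions is Montanari, Ruan and Yan (2018). They apply an estimated score to a fully observed matrix and show that Fisher information governs the operator norm error. Our results differ as follows.

1. We obtain limit distributions and standard errors with missing data.
2. There are $N$ unknown densities, each learned from one row. The error in each estimated score is as large as the standard error of an entry, so it cannot be discarded by a norm bound.
3. Not knowing the densities has a first-order cost, which we determine exactly.

To our knowledge, neither the efficiency bound for this model nor an estimator attaining it was previously available.

Several ingredients are classical. Adaptive estimation goes back to Stone (1975) and Bickel (1982). Our score estimator is of the type studied by Cox (1985) and Newey (1988). The efficient score for a single regression with mean-zero errors is known; see Schick (1993). The leave-one-out analysis of singular vectors follows Abbe, Fan, Wang and Zhong (2020), and leaving out whole clusters follows CKL.

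Section 2 describes the estimator. Section 3 states the CLT and the efficiency bound. Section 4 treats causal effects and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms, and $\psi_r(A)$ for the $r$th singular value. Rows $A_{i\cdot}$ and columns $A_{\cdot t}$ are regarded as column vectors. A prime denotes a transpose, a dot a derivative, and $\mathrm{Id}$ the identity.

## 2 Model and Estimation

We treat $M$ as nonrandom and $K$ as given. Model (1.1) includes the nonparametric panel $M_{it}=h_t(\zeta_i)$ of CKL, in which $M^R$ is a sieve error. Normalize $\beta'\beta/N=\mathrm{Id}$, let $\Omega=[\omega_{it}]$ and $\Pi=\mathrm{diag}(p_i)$, and put

$$n=\min\{N,T\},\qquad p=\min_i p_i,\qquad \psi=\psi_K(\beta F'),\qquad \lambda=\psi/\sqrt{NT}.$$

### 2.1 Initial estimation

Let $\widehat p_i=T^{-1}\sum_t\omega_{it}$ and $\widehat\Pi=\mathrm{diag}(\widehat p_i)$. Let $\tau$ be the largest power of two not exceeding $(nN^{-1}\sum_i\widehat p_i)^{1/2}$. Write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. The initial estimator is

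$$\widetilde M=\widehat\Pi^{-1}\times\big(\text{best rank-}K\text{ approximation of }\Omega\circ[Y]_\tau\big). \tag{2.1}$$

Factor it as $\widetilde\beta\widetilde F'$. Nothing below depends on the choice of factorization.

### 2.2 Estimation procedure

Choose a slowly growing integer $L$, for example $L=\lceil\log n\rceil$. Let $g=(g_1,\dots,g_L)'$, where $g_1(x)=L\tanh(x/L)$ and $g_2,\dots,g_L$ are the first $L-1$ Hermite functions. Write $\mathrm{avg}_i$ for an average over the observed periods of unit $i$.

**Algorithm 1.**

**Step 1.** Compute (2.1) and the residuals $\widetilde\varepsilon_{it}=y_{it}-\widetilde M_{it}$.

**Step 2.** For each $i$, let $\widehat\Sigma_i$ be the empirical covariance matrix of $g(\widetilde\varepsilon_{it})$ over the observed periods, and let $\widehat d_i=\mathrm{avg}_i\,\dot g(\widetilde\varepsilon_{it})$. Set $\widehat c_i=(\widehat\Sigma_i+L^{-1}\mathrm{Id})^{-1}\widehat d_i$ and

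$$\widehat J_i=\widehat c_i'\widehat d_i,\qquad \widehat v_i=\widehat c_i'\widehat\Sigma_i\widehat c_i,\qquad \widehat\sigma_i^2=(\widehat\Sigma_i)_{11},\qquad \widehat z_i(x)=\widehat c_i'g(x)/\widehat J_i .$$

**Step 3.** Form the matrix $R$ of transformed residuals,

$$R_{it}=\frac{\omega_{it}}{\widehat p_i}\Big\{\widehat z_i(\widetilde\varepsilon_{it})+\mathrm{avg}_i\big[\widetilde\varepsilon_{is}-\widehat z_i(\widetilde\varepsilon_{is})\big]\Big\}.$$

**Step 4.** With $\widehat W=\mathrm{diag}(\widehat p_j\widehat J_j)$ and $\widehat G_i=\widehat J_i(\mathrm{Id}-\mathbf 1\mathbf 1'/T)+\widehat\sigma_i^{-2}\mathbf 1\mathbf 1'/T$, define the weighted least squares projections

$$\widehat P=\widetilde\beta(\widetilde\beta'\widehat W\widetilde\beta)^{-1}\widetilde\beta'\widehat W,\qquad \widehat Q_i=\widetilde F(\widetilde F'\widehat G_i\widetilde F)^{-1}\widetilde F'\widehat G_i .$$

**Step 5.** Set $\widehat M_{i\cdot}=\widetilde M_{i\cdot}+(\widehat PR)_{i\cdot}+\widehat Q_i(R-\widehat PR)_{i\cdot}$. Let $\widehat\theta$ be the average of $\widehat M$ over $\mathcal G$.

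We call this the *adaptive version*. The *linear version* instead takes $\widehat z_i(x)=x$ and $\widehat J_i=\widehat v_i=\widehat\sigma_i^{-2}$. All inverses exist with probability tending to one.

### 2.3 Discussion of the main idea

Suppose unit $i$ has noise density $f_i$, score $\ell_i=-\dot f_i/f_i$ and Fisher information $I_i=\mathbb E\ell_i(\varepsilon_{it})^2$. The function $z_i=\ell_i/I_i$ has average slope one. So $z_i(\widetilde\varepsilon_{it})$ responds to the initial estimation error as the raw residual does, but its variance is $1/I_i\le\sigma_i^2$.

This variance reduction is not available for the level of a row. A constant added to the row can be told apart from a shift of $f_i$ only through the restriction $\mathbb E\varepsilon_{it}=0$. Step 3 therefore keeps the raw average. The transformed residuals then behave like an error-components model, with variance $1/I_i$ for deviations from the row average and $\sigma_i^2$ along the constant vector. The matrix $\widehat G_i$ is the corresponding generalized least squares weight.

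The main technical task is to control averages over $j$ of the period-$t$ noise multiplied by the estimation errors in $\widetilde\beta_j$ and $\widehat z_j$. These errors depend on the same noise. We show that both are close to auxiliary quantities that do not use period $t$. As in CKL, the auxiliary quantities are never computed.

## 3 Asymptotic Results

### 3.1 Inferential theory

Limits are taken along a sequence with $N,T\to\infty$. One sequence $\mu\ge\log(NT)$ bounds all slowly growing quantities. It may be a power of a logarithm or a small power of $n$.

**Assumption 3.1 (Factor structure).** $\max_i\|\beta_i\|$, $\max_t\|F_t\|/\lambda$ and $\lambda$ are $O(\mu)$.

This bounds the rank, the incoherence, the condition number and the entries of $\beta F'$ by powers of $\mu$. Weak factors correspond to $\lambda\to0$.

**Assumption 3.2 (Observation pattern).** $\Omega$ is independent of $\mathcal E$, $\mathbb E\omega_{it}=p_i$, and $\max_ip_i=O(\mu p)$. The units are partitioned into clusters and the periods into spells, all of size at most $\mu$. The restrictions of $\Omega$ to different cluster-by-spell blocks are independent.

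The partitions need not be known. CKL's serial independence is the case of spells of length one.

**Assumption 3.3 (Noise).** The $\varepsilon_{it}$ are independent, $\mathbb E\varepsilon_{it}=0$, and $\mathbb E\varepsilon_{it}^2=\sigma_i^2\ge c>0$. The variables $\varepsilon_{it}^2$ are uniformly integrable over $i,t,N,T$.

Let $\bar\beta_{\mathcal I}$ and $\bar F_{\mathcal T}$ be the averages of $\beta_i$ over $\mathcal I$ and of $F_t$ over $\mathcal T$. Let $\bar F$ be the average over all periods. Up to powers of $\mu$, the standard error has order $s_{\mathcal G}$, where

$$s_{\mathcal G}^2=\frac{\|\bar\beta_{\mathcal I}\|^2}{pN|\mathcal T|}+\frac{\|\bar F_{\mathcal T}\|^2}{\lambda^2pT|\mathcal I|}.$$

**Assumption 3.4 (Signal-to-noise ratio).** $L\to\infty$, $L=O(\mu)$, and for a sufficiently large absolute constant $C_0$,

$$\rho:=\frac{1}{pn\lambda}+\|M^R\|_{\max}=O(\mu^{-C_0}s_{\mathcal G}).$$

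To compare, let $m=\min\{|\mathcal I|,|\mathcal T|\}$, impose CKL's lower bounds on the averaged singular vectors, and ignore powers of $\mu$. With strong factors, our condition on $1/(pn\lambda)$ holds if $\sqrt{m\max\{N,T\}}\ll p^{1/2}n$. Their Assumption 3.4(i) has $p^{3/2}n$ on the right. Our condition on $M^R$ follows from their Assumption 3.4(ii).

We do not optimize $C_0$. The two sets of conditions are therefore not nested in their dependence on the rank, the cluster size and the other quantities bounded by $\mu$. Like CKL, we do not cover groups that contain a fixed fraction of both the units and the periods.

**Assumption 3.5 (Noise densities).**

(i) $\varepsilon_{it}$ has a density $f_i$ that does not depend on $t$, and $\max_i\|f_i\|_\infty=O(\mu)$.

(ii) The functions $\sqrt{f_i}$ lie in a fixed compact subset of the Sobolev space $H^1(\mathbb R)$.

Part (ii) is used only for efficiency. For a single density it says exactly that the Fisher information is finite. It also holds for finitely many such shapes with unit-specific scales in a compact subset of $(0,\infty)$.

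For positive weights $w=(w_i)$ and $v=(v_i)$, define

$$B(w)=\sum_{j=1}^Np_jw_j\beta_j\beta_j',\qquad D_i(w)=p_i\Big\{w_i\sum_{s=1}^T(F_s-\bar F)(F_s-\bar F)'+\frac{T}{\sigma_i^2}\bar F\bar F'\Big\},$$

$$\mathcal V(w,v)=\frac{\bar\beta_{\mathcal I}'B(w)^{-1}B(v)B(w)^{-1}\bar\beta_{\mathcal I}}{|\mathcal T|}+\sum_{i\in\mathcal I}\frac{\bar F_{\mathcal T}'D_i(w)^{-1}D_i(v)D_i(w)^{-1}\bar F_{\mathcal T}}{|\mathcal I|^2}.$$

Write $\mathcal V(w)=\mathcal V(w,w)$, which is nonincreasing in each $w_i$. The variance estimator $\widehat{\mathcal V}$ is $\mathcal V(\widehat J,\widehat v)$ computed with $(\widehat p,\widehat\sigma,\widetilde\beta,\widetilde F)$ in place of $(p,\sigma,\beta,F)$.

The asymptotic variance of CKL, with each $\omega_{it}$ replaced by its mean, is

$$\mathcal V_{LS}=\frac{\bar\beta_{\mathcal I}'B(1)^{-1}B(\sigma^2)B(1)^{-1}\bar\beta_{\mathcal I}}{|\mathcal T|}+\sum_{i\in\mathcal I}\frac{\sigma_i^2\,\bar F_{\mathcal T}'(F'F)^{-1}\bar F_{\mathcal T}}{p_i|\mathcal I|^2}.$$

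**Theorem 3.1 (Feasible CLT).** *Suppose Assumptions 3.1–3.4 hold.*

*(a) The linear version satisfies*

$$\widehat{\mathcal V}^{-1/2}(\widehat\theta-\theta)\overset{D}{\longrightarrow}\mathcal N(0,1). \tag{3.1}$$

*Moreover, $\widehat{\mathcal V}/\mathcal V(\sigma^{-2})\to1$ in probability, and $\mathcal V(\sigma^{-2})\le\mathcal V_{LS}$.*

*(b) Under Assumption 3.5(i), the adaptive version satisfies (3.1), and $\widehat{\mathcal V}\le(1+o_P(1))\mathcal V(\sigma^{-2})$.*

*(c) Under both parts of Assumption 3.5, the adaptive version has $\widehat{\mathcal V}/\mathcal V^*\to1$ in probability, where, with $I=(I_i)$,*

$$\mathcal V^*=\mathcal V(I)=\frac1{|\mathcal T|}\bar\beta_{\mathcal I}'\Big(\sum_jp_jI_j\beta_j\beta_j'\Big)^{-1}\bar\beta_{\mathcal I}+\frac1{|\mathcal I|^2}\sum_{i\in\mathcal I}\bar F_{\mathcal T}'D_i(I)^{-1}\bar F_{\mathcal T}.$$

To see the size of the gain, suppose all units share one density with variance $\sigma^2$ and information $I_f$, and $\mathcal I$ contains all units. The second term is then negligible, and

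$$\mathcal V_{LS}/\mathcal V^*\to\sigma^2I_f .$$

This ratio exceeds one for every non-Gaussian density. It equals 2 for Laplace noise and for Student noise with three degrees of freedom. For the mixture $\frac12\mathcal N(-1,x^2)+\frac12\mathcal N(1,x^2)$ it diverges as $x\to0$. The gain is thus unbounded even within the sub-Gaussian class.

### 3.2 Semiparametric efficiency

The next result shows that $\mathcal V^*$ cannot be reduced.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.5 hold. There are sequences of models $P_h$, $h\in\mathbb R$, with targets $\theta_h$, such that $P_0$ is the given model and each $P_h$ satisfies Assumptions 3.1–3.5 with efficient variance $(1+o(1))\mathcal V^*$. For every estimator $\check\theta$ and every $x>0$,*

$$\lim_{H\to\infty}\ \liminf_{N,T}\ \sup_{|h|\le H}P_h\big(|\check\theta-\theta_h|>x\sqrt{\mathcal V^*}\big)\ \ge\ P(|\mathcal N(0,1)|>x).$$

Theorem 3.1(c) applies along these models, so the adaptive version attains the bound.

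If the densities were known, the information for $\beta_i$ would be $p_iI_iF'F$. The matrix $D_i(I)$ falls short of it by $p_iT(I_i-\sigma_i^{-2})\bar F\bar F'$. This rank-one loss is the whole first-order cost of $N$ unknown densities, and it vanishes when $\bar F=0$.

## 4 Application to Heterogeneous Treatment Effects

Let $y_{it}^{(\iota)}=M_{it}^{(\iota)}+\varepsilon_{it}$, $\iota\in\{0,1\}$, be potential outcomes, and let $\Upsilon_{it}$ indicate treatment. The two observation patterns are $\Upsilon$ and $\mathbf 1\mathbf 1'-\Upsilon$. The average effect in $\mathcal G$ is $\theta^{(1)}-\theta^{(0)}$. Run Algorithm 1 on each arm.

**Theorem 4.1 (Feasible CLT).** *If each arm satisfies the conditions of Theorem 3.1 for the version used, then*

$$\big(\widehat{\mathcal V}^{(0)}+\widehat{\mathcal V}^{(1)}\big)^{-1/2}\big\{\widehat\theta^{(1)}-\widehat\theta^{(0)}-(\theta^{(1)}-\theta^{(0)})\big\}\overset D\longrightarrow\mathcal N(0,1).$$

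Assumption 3.2 permits treatment to stay fixed for several periods, as it does over a term of office.

## 5 Conclusion

Inference in low-rank completion needs neither light tails nor sample splitting, and the least squares variance is in general not the best attainable. Estimating one score function per unit yields the semiparametric bound $\mathcal V^*$. Adaptive inference for the average of the entire panel would require a finer analysis of the second-order terms, which we leave open.

# APPENDIX

## A Conventions and the auxiliary leave-one-out arrays

Put $\delta=(pn)^{-1/2}$ and $\nu=\delta/\lambda$, so that $\rho=\delta\nu+\|M^R\|_{\max}$. Since $s_{\mathcal G}=O(\mu\delta)$ and $\lambda=O(\mu)$, Assumption 3.4 gives

$$\nu=O(\mu^{1-C_0}),\quad \delta=O(\mu\nu),\quad \rho=o(\delta),\quad (pNT)^{-1/2}\le\delta^2=O(\mu^{1-C_0}s_{\mathcal G}). \tag{A.1}$$

The letter $C$ denotes an absolute constant that may change between occurrences and never depends on $C_0$. Finitely many such constants occur, and $C_0$ is chosen last. Fixed multiplicative constants are absorbed by a factor $\mu$.

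We use two order symbols.

- $X\prec x$, also written $X=O_\prec(x)$, means that $\|X\|\le\mu^Cx$ simultaneously for all indices of $X$, with probability tending to one.
- $X=O_1(x)$ means that $\mathbb E\|X\|1_{\mathcal A}\le\mu^Cx$ for all indices, where $\mathcal A$ is one event with probability tending to one.

The second property is preserved under averaging over indices and under multiplication by $O_\prec(1)$ quantities.

**Concentration.** The matrix Bernstein inequality (Tropp, 2012) concerns independent centered $d_1\times d_2$ matrices $X_k$ with $\|X_k\|\le b$. If $V$ bounds the norms of $\sum\mathbb EX_kX_k'$ and $\sum\mathbb EX_k'X_k$, it states that

$$P\Big(\Big\|\sum X_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2V+2bx/3)\}.$$

A union bound gives $\sum X_k\prec\sqrt V+b$ for polynomially many such sums. The cells can be split into at most $\mu^2$ classes, each containing at most one cell from each block. Within a class, the pairs $(\omega_{it},\varepsilon_{it})$ are independent. Hence Bernstein's inequality and variance bounds apply to sums over cells, at the cost of a power of $\mu$. In particular,

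$$\sum_t\omega_{it}\prec pT,\qquad \sum_i\omega_{it}\prec pN,\qquad \widehat p_i/p_i-1\prec\delta. \tag{A.2}$$

By (A.2), with probability tending to one $\tau$ takes one of two nonrandom values, each within a factor $\mu^C$ of $1/\delta$. The leading terms below do not depend on $\tau$. It therefore suffices to treat $\tau$ as nonrandom.

**Noise arrays.** A *noise array* consists of centered functions $\eta_{it}$ of $(\omega_{it},\varepsilon_{it})$ with $\mathbb E\|\eta_{it}\|^2\le\mu^C/p$. It is *bounded* if also $\|\eta_{it}\|\le\mu^C/p$. Along any row or column, its average is $O_1(\delta)$ and its root mean square is $O_1(p^{-1/2})$. For a bounded array, Bernstein's inequality gives both bounds with $O_\prec$.

**Stable arrays.** A *strip* $S$ is the set of all cells in one cluster of rows or in one spell of columns. The data inside a strip are independent of the data outside it.

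Let $\widehat x$ be an array indexed by units or by periods, with entries of dimension at most $\mu^C$. Write $|\cdot|_2$ for the root mean square over that index. We call $\widehat x$ *$\kappa$-stable about* a nonrandom array $x$ if, for every strip $S$, there is an array $\widehat x^S$ depending only on the data outside $S$ such that

$$\widehat x_j-x_j\prec\kappa,\qquad |\widehat x-\widehat x^S|_2\prec\kappa/\sqrt n .$$

By projecting $\widehat x_j^S$ onto a ball about $x_j$, we may and do assume that $\|\widehat x_j^S-x_j\|\le\mu^C\kappa$ always.

For $\kappa\in\{\delta,\nu\}$, three rules follow from the triangle inequality.

1. The average of a $\kappa$-stable array, viewed as a constant array, is $\kappa$-stable.
2. $\kappa$-stability is preserved by coordinatewise maps that are $\mu^C$-Lipschitz within distance $\mu^{-C}$ of the centers.
3. The product of a $\delta$-stable array about zero and a $\nu$-stable array with centers of norm at most $\mu^C$ is $\delta$-stable about zero.

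## B Key lemmas

**Lemma B.1.** *Let $\eta$ be a noise array.*

*(i) If $\widehat x$ is indexed by units and is $\kappa$-stable about $x$, then*

$$N^{-1}\sum_j\eta_{jt}(\widehat x_j-x_j)'=O_1(\delta\kappa).$$

*If $\eta$ is bounded, this is $O_\prec(\delta\kappa)$. The same holds with units and periods exchanged.*

*(ii) If $\eta$ is bounded, then $T^{-1}\sum_t\eta_{it}$ is $\delta$-stable about zero. In particular, $\widehat p_i/p_i$ is $\delta$-stable about one.*

**Proof.** (i) Let $S$ be the column strip containing $t$. With $\widehat x^S$ in place of $\widehat x$, condition on the data outside $S$. The sum is then centered, with variance at most $\mu^C\kappa^2/(pN)$. In the bounded case its terms are at most $\mu^C\kappa/(pN)$, so Bernstein's inequality applies.

By Cauchy–Schwarz, the replacement error is at most $|\eta_{\cdot t}|_2|\widehat x-\widehat x^S|_2$. This has order $p^{-1/2}\kappa/\sqrt n=\delta\kappa$ in the required sense.

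(ii) Define the auxiliary array by omitting the cells of $S$. A row strip changes at most $\mu$ coordinates, each by $O_\prec(\delta)$. A column strip causes a root mean square change of $O_\prec(p^{-1/2}/T)$. Both changes are $O_\prec(\delta/\sqrt n)$ in $|\cdot|_2$. ∎

**Lemma B.2.** *The factorization of $\widetilde M$ can be chosen so that $\widetilde\beta$ and $\widetilde F/\lambda$ are $\nu$-stable about $\beta$ and $F/\lambda$.*

**Proof.** *Step 1: norm bounds.* Let $Z=p^{-1}\Omega\circ[Y]_\tau$, $A=p^{-1}\Pi\beta F'$ and $E=Z-\mathbb EZ$. The matrix $A$ has rank $K$, $\psi_K(A)\ge\psi$, and $\|A\|_{\max}\prec\lambda$. The inequality $|\mathbb E[y]_\tau-\mathbb Ey|\le\mathbb Ey^2/\tau$ gives $\|\mathbb EZ-A\|_{\max}\prec\delta$. Also $\mathbb EE_{it}^2\prec1/p$ and $E_{it}\prec\sqrt{n/p}$. Bernstein's inequality yields

$$\|E_{i\cdot}\|\prec\sqrt{T/p},\qquad \|E_{\cdot t}\|\prec\sqrt{N/p},\qquad \|E\|+\|Z-A\|\prec\delta\sqrt{NT}=\nu\psi .$$

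*Step 2: leaving out a strip.* Let $E_S$ equal $E$ on $S$ and zero elsewhere. Then $Z^S=Z-E_S$ depends only on data outside $S$. Let $U,V$ hold the top $K$ singular vectors of $Z$, and let $U^S,V^S$ hold those of $Z^S$.

By Weyl's inequality, both matrices have $\psi_K\ge3\psi/4$ and $\psi_{K+1}\le\psi/4$ with probability tending to one. Wedin's (1972) theorem bounds the distance between singular subspaces by the residual divided by the gap:

$$e_S:=\|UU'-U^SU^{S\prime}\|_F+\|VV'-V^SV^{S\prime}\|_F\le\frac C\psi\big(\|E_SV^S\|_F+\|E_S'U^S\|_F\big).$$

Let $\chi$ be the largest row norm in $U$ and $V$. Then $\chi\ge n^{-1/2}$, and the rows of $U^S,V^S$ have norm at most $\chi+e_S$.

If $S$ is a row strip containing row $i$, Bernstein's inequality conditional on $Z^S$ gives

$$\|E_{i\cdot}'V^S\|\prec p^{-1/2}+\sqrt{n/p}\,(\chi+e_S)\prec\sqrt{T/p}\,(\chi+e_S).$$

The bound on $\|E_{i\cdot}\|$ gives the same order for $\|E_S'U^S\|_F$. Column strips are symmetric. Thus $e_S\prec\nu(\chi+e_S)$, and (A.1) implies $e_S\prec\nu\chi$. It follows that

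$$\|E_{i\cdot}'V\|\le\|E_{i\cdot}'V^S\|+\|E_{i\cdot}\|e_S\prec\sqrt{T/p}\,\chi .$$

Hence $\|U_{i\cdot}\|\le2\|Z_{i\cdot}'V\|/\psi\prec N^{-1/2}+\nu\chi$. With the symmetric bound for $V$, we conclude that

$$\chi\prec n^{-1/2},\qquad e_S\prec\nu/\sqrt n .$$

*Step 3: factorization.* Let $\widehat A=ZVV'$ and $\widehat A^S=Z^SV^SV^{S\prime}$. Let $P_A$ project onto the row space of $A$. Wedin's theorem gives $\|VV'-P_A\|\prec\nu$, so

$$\|(\widehat A-A)_{i\cdot}\|\le\|A_{i\cdot}\|\,\|VV'-P_A\|+\|(\mathbb EZ-A)_{i\cdot}\|+\|E_{i\cdot}'V\|\prec\delta\sqrt T .$$

Similarly $\|(\widehat A-A)_{\cdot t}\|\prec\delta\sqrt N$. In addition,

$$\|\widehat A-\widehat A^S\|_F\le\|Z\|e_S+\|E_SV^S\|_F\prec\delta\sqrt{NT/n}.$$

Put $X=\widehat AF(F'F)^{-1}$ and $\beta^+=p\Pi^{-1}\beta/N$. We have $\|F(F'F)^{-1}\|=1/(\lambda\sqrt T)$ and $\|\beta^+\|\le N^{-1/2}$. The preceding bounds therefore show that $X$ and $\widehat A'\beta^+/\lambda$ are $\nu$-stable about $\Pi\beta/p$ and $F/\lambda$.

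The matrix $H=\beta^{+\prime}X$ is an average, so it is $\nu$-stable about $\mathrm{Id}$. When $H$ is invertible, $X$ spans the columns of $\widehat A$, and $\widehat A=XH^{-1}\beta^{+\prime}\widehat A$. Since $\widetilde M=p\widehat\Pi^{-1}\widehat A$, we can take $\widetilde\beta=p\widehat\Pi^{-1}X$ and $\widetilde F=\widehat A'\beta^+(H^{-1})'$. ∎

We use this factorization from now on. With $\Delta=M-\widetilde M$, it gives

$$\Delta_{it}=(\beta_i-\widetilde\beta_i)'F_t+\beta_i'(F_t-\widetilde F_t)+O_\prec(\rho),\qquad \Delta_{it}\prec\delta. \tag{B.1}$$

Next we define population quantities. Under the average over $t$ of the laws of $\varepsilon_{it}$, let $m_i$ and $\Sigma_i$ be the mean and covariance of $g$, and let $d_i$ be the mean of $\dot g$. Define $c_i,J_i,v_i$ from these as in Step 2, and put $\varsigma_i^2=(\Sigma_i)_{11}$.

- In the adaptive version, let $\gamma_i=c_i/J_i$ and $\phi_i(x)=c_i'(g(x)-m_i)$.
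- In the linear version, instead let $J_i=v_i=\varsigma_i^{-2}$ and $\phi_i(x)=x/\varsigma_i^2$.

In both versions, write $\phi_{it}=\phi_i(\varepsilon_{it})$ and $z_{it}=\phi_{it}/J_i$. The Hermite functions are uniformly bounded, and their derivative recursion shows that $g,\dot g,\ddot g$ are bounded by $\mu^C$.

**Lemma B.3.** *Uniformly in $i$, $\varsigma_i^2-\sigma_i^2\to0$. In the adaptive version, also uniformly in $i$:*

*(i) Under Assumption 3.5(i), $J_i\ge\sigma_i^{-2}-o(1)$ and $\mu^{-C}\le v_i\le J_i\le\mu^C$.*

*(ii) Under Assumption 3.5, $J_i-I_i\to0$, $v_i-I_i\to0$, and $\mathbb E(\phi_{it}-\ell_i(\varepsilon_{it}))^2\to0$.*

**Proof.** Uniform integrability gives $\mathbb E(g_1(\varepsilon_{it})-\varepsilon_{it})^2\to0$ and $\mathbb E\dot g_1(\varepsilon_{it})\to1$ uniformly. This proves the first claim.

(i) We have

$$J_i=\max_c\{2c'd_i-c'\Sigma_ic-\|c\|^2/L\}=v_i+\|c_i\|^2/L\le L\|d_i\|^2. \tag{B.2}$$

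Maximizing over the first coordinate alone gives the lower bound on $J_i$.

For the lower bound on $v_i$, let $z=\phi_i/J_i$. Then $\mathbb E\dot z(\varepsilon_{it})=1$, and $|\dot z|,|\ddot z|\le b$ for some $b=\mu^C$. Hence $P(\dot z(\varepsilon_{it})\ge1/2)\ge1/(2b)$. Chebyshev's inequality gives $P(|\varepsilon_{it}|>2\sigma_i\sqrt b)\le1/(4b)$.

Cover $[-2\sigma_i\sqrt b,2\sigma_i\sqrt b]$ by $O(b^{3/2})$ intervals of length $1/(4b)$. One of them has probability $\pi\ge\mu^{-C}$ and contains a point where $\dot z\ge1/2$. On that interval $\dot z\ge1/4$. Conditional on it, the density is at most $\|f_i\|_\infty/\pi$, so the variance of $\varepsilon_{it}$ is at least $\pi^2/(12\|f_i\|_\infty^2)$. Therefore

$$v_i\ge J_i^2\pi^3/(192\|f_i\|_\infty^2)\ge\mu^{-C}.$$

(ii) Let $\sqrt f\in H^1$, with score $\ell$ and information $I(f)=4\int(d\sqrt f/dx)^2$. For $\phi$ bounded with bounded derivative, integration by parts gives

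$$2\mathbb E_f\dot\phi-\mathrm{Var}_f\,\phi=I(f)-\mathbb E_f(\phi-\mathbb E_f\phi-\ell)^2. \tag{B.3}$$

Finite combinations of Hermite functions approximate smooth compactly supported functions uniformly, so they are dense in $L_2(f)$. Given $x>0$, one such combination makes the left side of (B.3) exceed $I(f)-x$.

That left side and $I(f)$ are both continuous in $\sqrt f\in H^1$. By compactness, finitely many combinations serve for all the $f_i$. Their penalties in (B.2) vanish as $L\to\infty$. Thus $0\le I_i-J_i\to0$ uniformly. Finally, (B.3) gives

$$\mathbb E(\phi_{it}-\ell_i(\varepsilon_{it}))^2=I_i-2J_i+v_i\le I_i-J_i ,$$

which proves the other two claims. ∎

**Lemma B.4.** *The arrays $\widehat\sigma_i^2,\widehat J_i,\widehat v_i$ are $\delta$-stable about $\varsigma_i^2,J_i,v_i$. In the adaptive version, $\widehat\gamma_i=\widehat c_i/\widehat J_i$ is $\delta$-stable about $\gamma_i$.*

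**Proof.** Let $\varphi$ be a function whose supremum and Lipschitz constant are at most $\mu^C$. By rule 2 and Lemmas B.1(ii) and B.3, it suffices to show that $(Tp_i)^{-1}\sum_t\omega_{it}\varphi(\widetilde\varepsilon_{it})$ is $\delta$-stable about $T^{-1}\sum_t\mathbb E\varphi(\varepsilon_{it})$.

Lemma B.1(ii) proves this with $\varepsilon_{it}$ in place of $\widetilde\varepsilon_{it}$. The difference is

$$e_i=(Tp_i)^{-1}\sum_t\omega_{it}\{\varphi(\varepsilon_{it}+\Delta_{it})-\varphi(\varepsilon_{it})\}\prec\delta .$$

Define $e_i^S$ by omitting the cells in $S$ and replacing $\widetilde M$ by $\widetilde\beta^S\widetilde F^{S\prime}$. By (A.2), the omission has root mean square $O_\prec(\delta/\sqrt N)$ for a row strip and $O_\prec(\delta p^{-1/2}/T)$ for a column strip.

The replacement changes coordinate $i$ by at most a power of $\mu$ times

$$\lambda\|\widetilde\beta_i-\widetilde\beta_i^S\|+(pT)^{-1}\sum_t\omega_{it}x_t,\qquad x_t=\|\widetilde F_t-\widetilde F_t^S\|.$$

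Cauchy–Schwarz and (A.2) give

$$\frac1N\sum_i\Big(\frac1{pT}\sum_t\omega_{it}x_t\Big)^2\prec\frac1{pNT}\sum_{i,t}\omega_{it}x_t^2\prec|x|_2^2 .$$

Lemma B.2 now shows that $|e-e^S|_2\prec\delta/\sqrt n$. ∎

## C Proofs of the main results

In Sections C.1 and C.2, $B$ and $D_i$ denote $B(J)$ and $D_i(J)$ with $\varsigma_i$ in place of $\sigma_i$. By Lemma B.3, the eigenvalues of $B/(pN)$ and $D_i/(pT\lambda^2)$ lie in $[\mu^{-C},\mu^C]$. The same is true with $v$ in place of $J$. By Lemmas B.2 and B.4, the plug-in estimates of these normalized matrices have error $O_\prec(\nu)$.

Consequently $\widehat P_{ij}\prec1/N$. Likewise, $\widehat Q_i$ differs entrywise by $O_\prec(\nu/T)$ from a nonrandom matrix $Q_i$ with entries at most $\mu^C/T$.

### C.1 The linear expansion

**Proposition C.1.** *Under the conditions of Theorem 3.1(a) or (b), according to the version used,*

$$\widehat M_{it}-M_{it}=\beta_i'B^{-1}\sum_j\omega_{jt}\beta_j\phi_{jt}+F_t'D_i^{-1}\sum_s\omega_{is}\Big\{(F_s-\bar F)\phi_{is}+\frac{\bar F\varepsilon_{is}}{\varsigma_i^2}\Big\}+O_1(\rho).$$

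**Proof.** *Step 1: removing the initial error.* Write $R=\Delta+\xi$. Step 5 of the algorithm gives

$$(\widehat M-M)_{i\cdot}=(\widehat P\xi)_{i\cdot}+\widehat Q_i\xi_{i\cdot}-\widehat Q_i(\widehat P\xi)_{i\cdot}-(\mathrm{Id}-\widehat Q_i)\{(\mathrm{Id}-\widehat P)\Delta\}_{i\cdot}. \tag{C.1}$$

The projections fix $\widetilde\beta$ and $\widetilde F$, so

$$(\mathrm{Id}-\widehat P)\Delta=(\mathrm{Id}-\widehat P)\{(\beta-\widetilde\beta)F'+M^R\},\qquad (\mathrm{Id}-\widehat Q_i)F=(\mathrm{Id}-\widehat Q_i)(F-\widetilde F).$$

Both projections have absolute row sums $O_\prec(1)$. Hence every entry of the last term in (C.1) is $O_\prec(\nu\delta+\|M^R\|_{\max})=O_\prec(\rho)$.

*Step 2: expanding the residuals.* Define

$$\xi^0_{it}=\frac{\omega_{it}}{\widehat p_i}\widetilde\varepsilon_{it}-\Delta_{it},\qquad \xi^1_{it}=\frac{\omega_{it}}{\widehat p_i}\widehat\gamma_i'\{g(\widetilde\varepsilon_{it})-m_i\}-\Delta_{it}.$$

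In the linear version, $\xi=\xi^0$. In the adaptive version,

$$\xi_{it}=\xi^1_{it}+\frac{\omega_{it}}{\widehat p_i}k_i,\qquad k_i=\frac1T\sum_t(\xi^0_{it}-\xi^1_{it}).$$

Taylor's theorem and Lemma B.4 show that, up to $O_\prec(\omega_{it}\delta^2/p)$,

$$\xi^0_{it}=\frac{\omega_{it}\varepsilon_{it}}{p_i}+\frac{\omega_{it}\varepsilon_{it}}{p_i}\Big(\frac{p_i}{\widehat p_i}-1\Big)+\Big(\frac{\omega_{it}}{p_i}-1\Big)\Delta_{it},$$

$$\xi^1_{it}=\frac{\omega_{it}z_{it}}{p_i}+\frac{\omega_{it}}{p_i}\{g(\varepsilon_{it})-m_i\}'\Big(\frac{p_i\widehat\gamma_i}{\widehat p_i}-\gamma_i\Big)+\Big(\frac{\omega_{it}}{p_i}\gamma_i'\dot g(\varepsilon_{it})-1\Big)\Delta_{it}.$$

The last coefficient is centered because $\gamma_i'd_i=1$.

Now insert (B.1). Each line becomes its first term, plus an error $O_\prec((1+\omega_{it}/p)\rho)$, plus three terms of the form $\eta_{it}'\widehat e_i$ or $\eta_{it}'\widehat e_t$. Here $\eta$ is a noise array and $\widehat e$ is $\delta$-stable about zero. For the term containing $\beta_i-\widetilde\beta_i$, take $\widehat e_i=\lambda(\beta_i-\widetilde\beta_i)$ and absorb $F_t/\lambda$ into $\eta$. All these noise arrays are bounded except $\omega_{it}\varepsilon_{it}/p_i$.

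*Step 3: weighted averages.* Let $\widehat x$, indexed by units, and $\widehat y$, indexed by periods, be $\nu$-stable with centers $x,y$ of norm at most $\mu^C$. Write $\bar y=T^{-1}\sum_sy_s$. We claim that

$$\frac1N\sum_j\widehat x_j\xi_{jt}=\frac1N\sum_j\frac{\omega_{jt}}{p_j}x_jz_{jt}+O_1(\rho), \tag{C.2}$$

$$\frac1T\sum_s\widehat y_s\xi_{is}=\frac1{Tp_i}\sum_s\omega_{is}\{(y_s-\bar y)z_{is}+\bar y\varepsilon_{is}\}+O_1(\rho). \tag{C.3}$$

Consider first the column averages of $\xi^0$ and $\xi^1$.

- In the leading term, Lemma B.1(i) replaces $\widehat x$ by $x$ with error $O_1(\delta\nu)$.
- A term $\eta_{jt}'\widehat e_j$ contributes $O_1(\delta^2)$, by rule 3 and Lemma B.1(i).
- In a term $\eta_{jt}'\widehat e_t$, the factor $\widehat e_t\prec\delta$ leaves the sum. The remaining average is $O_1(\delta)$ by the same lemma.
- The errors from Step 2 contribute $O_\prec(\rho)$, by (A.2).

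Row averages are symmetric. This proves both claims for the linear version, in which $z_{it}=\varepsilon_{it}$.

For the adaptive version it remains to treat $k_i$. Put

$$\bar\varepsilon_i=(Tp_i)^{-1}\sum_t\omega_{it}\varepsilon_{it},\qquad k_i^0=(Tp_i)^{-1}\sum_t\omega_{it}(\varepsilon_{it}-z_{it}).$$

Applying the high-probability form of Lemma B.1(i) to the bounded arrays in Step 2 gives

$$k_i-k_i^0\prec\rho+\delta|\bar\varepsilon_i|.$$

Condition on an $\Omega$ satisfying (A.2). Then $k_i^0$ and $\bar\varepsilon_i$ are centered with variance at most $\mu^C\delta^2$, and the $k_i^0$ are independent.

Since $T^{-1}\sum_s\widehat y_s\omega_{is}/\widehat p_i=\bar y+O_\prec(\nu)$, the contribution of $k_i$ to (C.3) is $\bar yk_i^0+O_1(\rho)$, as required. Its contribution to (C.2) is

$$\frac1N\sum_j\frac{\omega_{jt}}{p_j}x_jk_j^0+O_\prec\Big(\rho+\frac{\nu}{pN}\sum_j\omega_{jt}(|k_j^0|+|\bar\varepsilon_j|)\Big).$$

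The first sum has conditional variance at most $\mu^C\delta^2/(pN)\le\mu^C\delta^4$. The second term is $O_1(\rho)$. This proves (C.2) and (C.3).

*Step 4: conclusion.* Apply (C.2) with $\widehat x_j=\widehat p_j\widehat J_j\widetilde\beta_j/p$. The estimated factors outside the sum have error $O_\prec(\nu)$ and multiply an $O_1(\delta)$ average. Hence

$$(\widehat P\xi)_{it}=\Lambda_{it}+O_1(\rho),\qquad \Lambda_{it}=\beta_i'B^{-1}\sum_j\omega_{jt}\beta_j\phi_{jt}.$$

Next apply (C.3) twice: to $\widetilde F_s/\lambda$ minus its time average, and to that time average. In the same way, $(\widehat Q_i\xi_{i\cdot})_t$ equals the second leading term of the proposition plus $O_1(\rho)$.

Finally, the $\Lambda_{is}$ are centered, are uncorrelated across $s$, and have variance at most $\mu^C\delta^2$. Therefore

$$\{\widehat Q_i(\widehat P\xi)_{i\cdot}\}_t=\sum_s(Q_i)_{ts}\Lambda_{is}+O_1(\rho)=O_1(\delta/\sqrt T+\rho)=O_1(\rho).$$

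Substitution in (C.1) completes the proof. ∎

### C.2 Proofs of Theorems 3.1 and 4.1

Let $\mathcal V^\circ$ be $\mathcal V(J,v)$ with $\varsigma_i$ in place of $\sigma_i$. The eigenvalue bounds give $\mathcal V^\circ\ge\mu^{-C}s_{\mathcal G}^2$. By Assumption 3.4 and (A.1),

$$\mu^C(\rho+\delta^2)=o(\sqrt{\mathcal V^\circ}). \tag{C.4}$$

*Step 1: normality.* Let $a_i=1\{i\in\mathcal I\}/|\mathcal I|$ and $b_t=1\{t\in\mathcal T\}/|\mathcal T|$. Averaging Proposition C.1 over $\mathcal G$ gives

$$\widehat\theta-\theta=\sum_{i,t}\omega_{it}X_{it}+o_P(\sqrt{\mathcal V^\circ}),\qquad X_{it}=(\alpha^1_{it}+\alpha^2_{it})\phi_{it}+\alpha_i^3\varepsilon_{it},$$

where

$$\alpha^1_{it}=b_t\bar\beta_{\mathcal I}'B^{-1}\beta_i,\qquad \alpha^2_{it}=a_i\bar F_{\mathcal T}'D_i^{-1}(F_t-\bar F),\qquad \alpha^3_i=a_i\bar F_{\mathcal T}'D_i^{-1}\bar F/\varsigma_i^2 .$$

These coefficients satisfy $|\alpha^1_{it}|\le\mu^Cb_t/(pN)$ and $|\alpha^2_{it}|+|\alpha^3_i|\le\mu^Ca_i/(pT)$.

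In $\sum_{i,t}p_i\mathbb EX_{it}^2$, the three squared terms add up to $(1+o(1))\mathcal V^\circ$. The cross term between $\alpha^2$ and $\alpha^3$ vanishes, because $\sum_t\alpha^2_{it}=0$ and $\mathbb E\phi_{it}\varepsilon_{it}$ does not depend on $t$. The other cross terms total at most $\mu^C/(pNT)=o(\mathcal V^\circ)$.

Since $\mathbb EX_{it}^2\le\mu^C\delta^4$, block independence gives

$$\mathrm{Var}\Big(\sum\omega_{it}\mathbb EX_{it}^2\Big)\le\mu^C\delta^4\mathcal V^\circ=o\big((\mathcal V^\circ)^2\big).$$

So the variance of $\sum\omega_{it}X_{it}$ given $\Omega$ is $(1+o_P(1))\mathcal V^\circ$.

We next check Lindeberg's condition. Write $X_{it}=u_{it}\varepsilon_{it}+X^b_{it}$, where $|X^b_{it}|\le\mu^C\delta^2$. In the adaptive version $u_{it}=\alpha_i^3$, and in the linear version $X^b_{it}=0$. In both, $|u_{it}|\le\mu^C\delta^2$ and $\sum p_iu_{it}^2=O(\mathcal V^\circ)$.

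Fix $x>0$. By (C.4), eventually $|X_{it}|>x\sqrt{\mathcal V^\circ}$ implies both that $|X_{it}|\le2|u_{it}\varepsilon_{it}|$ and that $|\varepsilon_{it}|$ exceeds a level tending to infinity. Uniform integrability gives

$$\sum p_i\,\mathbb EX_{it}^21\{|X_{it}|>x\sqrt{\mathcal V^\circ}\}=o(\mathcal V^\circ).$$

By Markov's inequality, Lindeberg's condition given $\Omega$ holds in probability. Hence $(\widehat\theta-\theta)/\sqrt{\mathcal V^\circ}\overset D\to\mathcal N(0,1)$.

*Step 2: variance estimation.* The normalized matrices in $\mathcal V^\circ$, and the vectors $\bar\beta_{\mathcal I}$ and $\bar F_{\mathcal T}/\lambda$, are estimated with error $O_\prec(\nu)$. Expanding the quadratic forms gives

$$\widehat{\mathcal V}-\mathcal V^\circ\prec\nu s_{\mathcal G}^2+\nu\delta s_{\mathcal G}+\nu^2\delta^2 .$$

By (A.1) and Assumption 3.4, $\widehat{\mathcal V}/\mathcal V^\circ\to1$ in probability. This proves (3.1).

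*Step 3: comparison of variances.* In the linear version, $\mathcal V^\circ=(1+o(1))\mathcal V(\sigma^{-2})$. The second terms of $\mathcal V(\sigma^{-2})$ and $\mathcal V_{LS}$ coincide. The first terms are ordered by the Gauss–Markov inequality

$$B(\sigma^{-2})^{-1}\preceq B(1)^{-1}B(\sigma^2)B(1)^{-1}.$$

This proves (a). In the adaptive version, Lemma B.3(i) gives

$$\mathcal V^\circ\le(1+o(1))\mathcal V(J)\le(1+o(1))\mathcal V(\sigma^{-2}),$$

which proves (b). Lemma B.3(ii) gives $\mathcal V^\circ/\mathcal V^*\to1$, which proves (c). ∎

For Theorem 4.1, condition on $\Upsilon$. The leading sums of the two arms use disjoint cells, so they are independent. Steps 1 and 2 apply to each arm, and the conclusion follows. ∎

### C.3 Proof of Theorem 3.2

We use the Hájek–Le Cam minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each $h$, under $P_0$,

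$$\log\frac{dP_h}{dP_0}=hS-\frac{h^2}2+o_P(1),\qquad S\overset D\longrightarrow\mathcal N(0,1),\qquad \frac{\theta_h-\theta_0}{\sqrt{\mathcal V^*}}\to h. \tag{C.5}$$

Then the inequality in Theorem 3.2 holds. We construct models satisfying (C.5).

*Step 1: the models.* Integration by parts gives $\mathbb E\varepsilon_{it}\ell_i(\varepsilon_{it})=1$, and hence $I_i\ge\sigma_i^{-2}$. With $\phi_i$ from the adaptive version, put

$$q_i(x)=\frac{\mathbb E\varepsilon_{it}\phi_{it}}{\mathbb E\varepsilon_{it}g_1(\varepsilon_{it})}\{g_1(x)-\mathbb Eg_1(\varepsilon_{it})\}-\phi_i(x).$$

Then $\int q_if_i=\int xq_if_i=0$ and $|q_i|,|\dot q_i|\le\mu^C$. By Lemma B.3 and its proof, uniformly in $i$,

$$q_i(x)-\{x/\sigma_i^2-\ell_i(x)\}\to0\quad\text{in }L_2(f_i). \tag{C.6}$$

Define

$$u_i=a_iD_i(I)^{-1}\bar F_{\mathcal T}/\sqrt{\mathcal V^*},\qquad r_t=b_tB(I)^{-1}\bar\beta_{\mathcal I}/\sqrt{\mathcal V^*}.$$

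Under $P_h$, keep the law of $\Omega$ and set

$$M^h_{it}=(\beta_i+hu_i)'(F_t+hr_t)+M^R_{it},\qquad f_i^h=f_i\,(1+h\,u_i'\bar F\,q_i).$$

Since $\mathcal V^*\ge\mu^{-C}s_{\mathcal G}^2$,

$$\|u_i\|\le\mu^C\nu\sqrt{a_i},\qquad \|r_t\|\le\mu^C\delta\sqrt{b_t}. \tag{C.7}$$

For large $N,T$, each $f_i^h$ is therefore a mean-zero density with $f_i^h/f_i\to1$ uniformly. Also $\sqrt{f_i^h}-\sqrt{f_i}\to0$ uniformly in $H^1$. There are finitely many densities for each $(N,T)$, so the perturbed family remains relatively compact.

The rows of $\beta$ and $F/\lambda$ move by at most $\mu^C\nu$. The calculation in Step 2 of Section C.2 shows that $s_{\mathcal G}$ and $\mathcal V^*$ change by factors $1+o(1)$. Thus Assumptions 3.1–3.5 continue to hold. Moreover,

$$\theta_h-\theta_0=h\sqrt{\mathcal V^*}+O(\mu^C\nu\delta),$$

which gives the last part of (C.5).

*Step 2: differentiability in quadratic mean.* Uniformly in $i$ and in $|x|,|y|\le\mu^C\delta$,

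$$\Big\|\sqrt{f_i(1+yq_i)}(\cdot-x)-\sqrt{f_i}-\tfrac12(x\ell_i+yq_i)\sqrt{f_i}\Big\|_{L_2}=o(|x|+|y|). \tag{C.8}$$

To see this, note that translations are equicontinuous on compact subsets of $L_2$. So the linearization error for the shift of $\sqrt{f_i}$ is $o(|x|)$. Expanding $\sqrt{1+yq_i}$ costs at most $\mu^Cy^2$, and shifting $yq_i\sqrt{f_i}$ costs at most $\mu^C|xy|$.

Put

$$S_{it}=\{\beta_i'r_t+u_i'(F_t-\bar F)\}\phi_{it}+u_i'\bar F\,\varepsilon_{it}/\sigma_i^2 .$$

The definition of $\mathcal V^*$ gives

$$\sum_{i,t}p_i\Big[I_i(\beta_i'r_t)^2+I_i\{u_i'(F_t-\bar F)\}^2+\sigma_i^{-2}(u_i'\bar F)^2\Big]=1,$$

and (C.7) gives $\sum_{i,t}(u_i'r_t)^2\to0$.

Let $f^h_{it}$ be the density of $y_{it}-M_{it}$ under $P_h$. Apply (C.8) with $x=M^h_{it}-M_{it}$ and $y=hu_i'\bar F$. Combining it with the last two facts, (C.6) and Lemma B.3(ii) yields

$$\sum_{i,t}p_i\Big\|\sqrt{f_{it}^h}-\sqrt{f_i}-\tfrac h2S_{it}\sqrt{f_i}\Big\|_{L_2}^2\to0, \tag{C.9}$$

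where $S_{it}$ is read as a function of $\varepsilon_{it}$.

*Step 3: the likelihood ratio.* The variable $S_{it}$ is $X_{it}/\sqrt{\mathcal V^*}$ from Section C.2, with $(I_i,\sigma_i)$ replacing $(J_i,\varsigma_i)$ in the coefficients. The variance and Lindeberg calculations there apply unchanged, and $v_i/I_i\to1$. Hence $S=\sum\omega_{it}S_{it}\overset D\to\mathcal N(0,1)$. They also give $\sum\omega_{it}S_{it}^2\to1$ and $\max\omega_{it}|S_{it}|\to0$ in probability.

Let $w_{it}=(f^h_{it}/f_i)^{1/2}(\varepsilon_{it})-1$, so that $2\mathbb Ew_{it}=-\|\sqrt{f^h_{it}}-\sqrt{f_i}\|_{L_2}^2$. By (C.9) and Markov's inequality,

$$2\sum\omega_{it}w_{it}=hS-\frac{h^2}4+o_P(1),\qquad \sum\omega_{it}w_{it}^2=\frac{h^2}4+o_P(1),\qquad \max\omega_{it}|w_{it}|=o_P(1).$$

Expanding $\log(dP_h/dP_0)=2\sum\omega_{it}\log(1+w_{it})$ to second order proves (C.5). ∎
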